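# Base-Stock List-Price Policies for Pricing and Replenishment under Poisson Demand and Lost Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic-review pricing and replenishment with lost sales, where demand is Poisson with a mean that is concave in price. Zheng et al. (2024) show that profit in this model is not jointly concave, which removes the usual argument for base-stock list-price (BSLP) policies. We ask whether the policy remains optimal without that argument. We prove that it does in every stationary system with no shortage penalty and salvage at cost, in all sufficiently large nonstationary markets, and in markets of any size that satisfy explicit inequalities on the data. The proofs rest on a bound for the total failure of joint concavity of Poisson sales. Counterexamples show that, in general, both the ordering rule and the pricing rule can fail. Our threshold for slow-moving products has the best possible constant, and our threshold for fast-moving products has the best possible exponent, 3/2.

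## 1. Introduction

Under a BSLP policy, a seller whose inventory is below a target orders up to the target and charges a list price. Above the target, the seller orders nothing and offers a discount that grows with inventory. The standard proof of optimality uses joint concavity of profit in price and inventory (Federgruen and Heching 1999).

Zheng et al. (2024) consider a natural retail model in which this proof is unavailable. Demand is Poisson with mean $\lambda(p)$, and unmet demand is lost. They show that this demand has no additive or multiplicative representation. They also show that single-period profit is concave in each decision separately but not jointly. They then turn to stochastic approximation and reinforcement learning.

This leaves a question: *is the BSLP policy lost along with joint concavity?* Two effects compete. The standard deviation of Poisson demand grows like the square root of its mean, so raising demand and inventory together yields economies of scale. Raising demand also requires a lower price on every unit sold. The policy survives when the second effect dominates in every period and at every relevant inventory level.

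We consider zero lead time and linear ordering costs, and we make three contributions.

(i) We bound the failure of joint concavity of expected Poisson sales, summed over inventory levels (Proposition 1). The bound holds for every mean and every price change, so it applies directly to integer inventories.

(ii) We prove exact optimality of BSLP policies under explicit conditions on nonstationary data (Theorem 1), in stationary systems (Theorem 2), and in all sufficiently large markets (Theorem 3). The conditions cover the single-period numerical instance of Zheng et al., repeated over any horizon.

(iii) We show that some condition is needed (Theorem 4). Even with linear demand, it can be strictly optimal to order at inventory $x$ but not at $x-1$, or to raise the price when inventory rises.

## 2. Literature Review

We review structural results for joint pricing and inventory control, and then pricing under Poisson demand.

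### 2.1 Joint Pricing and Inventory Control

Federgruen and Heching (1999) establish BSLP optimality with backlogging. For lost sales and fixed ordering costs, Chen et al. (2006) treat additive demand and Song et al. (2009) treat multiplicative demand. Huh and Janakiraman (2008) give sufficient conditions for stationary systems. Feng et al. (2020) allow general demand under lost sales. They regard easily checked conditions for a simple optimal policy as unlikely in nonstationary settings, and they work instead within a class of policies with decreasing price paths. We obtain such conditions for Poisson demand without restricting the policy.

The closest work in method is Bensoussan et al. (2019). They propagate concavity of the price-optimized profit in place of joint concavity, and we follow that idea. Their conditions involve slopes and elasticities and unify earlier results for additive and location-scale demand. Our problem needs a different argument. Poisson profit is linear in inventory between consecutive integers, so the price-optimized profit is convex there. Concavity must therefore be proved on the integer lattice, across finite price changes.

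### 2.2 Pricing under Poisson Demand

Gallego and van Ryzin (1994) prove concavity in inventory when a fixed stock is priced in continuous time. There, inventory moves by one unit between decisions, and the scale effect above does not arise. Schulte and Sachs (2020) study the single-period price-setting newsvendor with Poisson demand. Zheng et al. (2024, Proposition 5) show that the single-period optimal price decreases with inventory, and our Lemma 2 extends this to concave continuation values. The polynomial $(m-\lambda)^2-m$ in the proof of their Proposition 2 also drives our main estimate. We know of no earlier BSLP theorem for periodic review with price-dependent Poisson demand and lost sales.

## 3. Pricing and Replenishment under Poisson Demand

We formulate the problem, analyze one period with a concave continuation value, and then treat the multi-period problem. Proofs not given in the text are in Appendix A.

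### 3.1 Markov Decision Process Formulation

In period $t=1,\dots,T$, the seller observes inventory $x\in\mathbb Z_+$, raises it to an integer $n\ge x$ at unit cost $c_t$, and sets a price in $[\underline p_t,\bar p_t]$. Demand is Poisson with mean $\lambda_t(p)$, independently of the past. Each leftover unit costs $h_t$, and each lost sale incurs a penalty $b_t$. The discount factor is $\gamma\in(0,1]$, and the terminal salvage value is $c_{T+1}$ per unit. All prices and cost parameters are nonnegative, and $\underline p_t<\bar p_t$. Two assumptions hold throughout.

**Assumption 1.** Each $\lambda_t$ is nonnegative, concave and continuously differentiable, with $\lambda_t'<0$.

**Assumption 2.** For each $t$, $\;c_t+h_t>\gamma c_{t+1}$ and $\underline p_t+b_t+h_t\ge\gamma c_{t+1}$.

Assumption 1 includes both demand specifications in the single-period analysis of Zheng et al. Assumption 2 says that it pays neither to buy for speculation nor to turn away a customer in order to keep a unit.

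We use mean demand $\lambda\in[\underline\lambda_t,\bar\lambda_t]$ as the decision, where $\underline\lambda_t=\lambda_t(\bar p_t)$ and $\bar\lambda_t=\lambda_t(\underline p_t)$. The inverse demand $p_t(\lambda)$ is concave and decreasing, and

$$|p_t'(\lambda)|\ge\kappa_t:=1/|\lambda_t'(\bar p_t)|.$$

Let $D_\lambda\sim\mathrm{Pois}(\lambda)$. With $V_{T+1}(x)=c_{T+1}x$ and $U_t(y)=\gamma V_{t+1}(y)-h_ty$, the Bellman equations are

$$
\begin{aligned}
F_t(\lambda,n)&=\mathbb E\big[p_t(\lambda)\min(D_\lambda,n)-b_t(D_\lambda-n)^++U_t((n-D_\lambda)^+)\big],\\
W_t(n)&=\max_\lambda F_t(\lambda,n),\qquad V_t(x)=\max_{n\ge x}\{W_t(n)-c_t(n-x)\}.
\end{aligned}
$$

Write $\Delta f(n)=f(n)-f(n-1)$. The *kink* of $f$ at $n\ge1$ is $\Delta f(n)-\Delta f(n+1)$, and $f$ is *concave at $n$* if this kink is nonnegative. Since $V_t(x)-c_tx$ is nonincreasing, we always have

$$\Delta U_t\le\gamma c_{t+1}-h_t<c_t,\qquad W_t(n)\le(\gamma c_{t+1}-h_t)n+\text{constant}.\tag{1}$$

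In particular, all maxima are attained. A policy is BSLP if in each period it raises inventory to $\max(x,n_t^*)$, for some level $n_t^*$, and charges a price that is nonincreasing in the resulting inventory.

### 3.2 Theoretical Analysis for One Period

#### 3.2.1 Properties of Expected Sales

For every integer $m$, let

$$\pi_m(u)=\mathbb P(D_u=m),\qquad \Pi_m(u)=\mathbb P(D_u\le m),\qquad S_m(u)=\mathbb E\min(D_u,m).$$

Thus $S_m=m$ for $m\le0$. We use the identities

$$\pi_m'=\pi_{m-1}-\pi_m,\qquad \Pi_m'=-\pi_m,\qquad S_m'=\Pi_{m-1},\qquad S_{m+1}-S_m=1-\Pi_m.\tag{2}$$

Fix $\delta\ge0$. For $m\ge0$ define

$$
\begin{aligned}
d_m(\lambda)&=2S_m(\lambda+\delta)-S_{m-1}(\lambda)-S_{m+1}(\lambda+2\delta),\\
\sigma(\delta)&=S_2(2\delta)=2-2(1+\delta)e^{-2\delta}.
\end{aligned}
$$

Joint concavity of sales would give $d_m\ge0$. We bound the negative part $d_m^-=\max(-d_m,0)$, starting with an elementary inequality.

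**Lemma 1.** *If $m\ge1$ is an integer and $0<z_0\le z\le z_0+1$, then*

$$z^{m-2}e^{-z}\Big(1-\frac{(m-z)^2}{m}\Big)\le z_0^{m-2}e^{-z_0}.$$

**Proposition 1.** *For all $\lambda,\delta\ge0$ and all integers $j\ge0$,*

$$\sum_{m=0}^{j+1}d_m^-(\lambda)\le\frac{\delta\sigma(\delta)}{\max\{2,5\lambda\}}\,\Pi_j(\lambda).\tag{3}$$

*Moreover, for $\lambda>0$ and every $m\ge0$,*

$$d_m^-(\lambda)\le\frac{\delta\sigma(\delta)}{4\lambda^{3/2}}.\tag{4}$$

*Proof.* Let $\mathcal Kf(u)=f(u)-\int_0^\delta f(u+r)\,dr$. Since $S_{m+1}''=-\pi_m$,

$$\int_0^\delta\!\!\int_0^\delta\pi_m(\lambda+r+s)\,dr\,ds=2S_{m+1}(\lambda+\delta)-S_{m+1}(\lambda)-S_{m+1}(\lambda+2\delta).$$

By (2), subtracting this from $d_m(\lambda)$ leaves

$$2\Pi_m(\lambda+\delta)-\Pi_m(\lambda)-\Pi_{m-1}(\lambda)=\pi_m(\lambda)-2\int_0^\delta\pi_m(\lambda+r)\,dr.$$

Hence $d_m=\mathcal K^2\pi_m$. If $\delta=0$, then $d_m=\pi_m\ge0$, so assume $\delta>0$. The convolution property of Poisson laws gives

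$$d_m(\lambda)=\sum_{i=0}^m d_i(\lambda')\,\pi_{m-i}(\lambda-\lambda'),\qquad 0\le\lambda'\le\lambda.\tag{5}$$

*Step 1: the denominator 2.* Put $k_i=\mathcal K\pi_i(0)$. Then $d_m(0)=\sum_{i=0}^m k_ik_{m-i}$. Here $k_0=e^{-\delta}$ and $k_i\le0$ for $i\ge1$, with

$$\sum_{i\ge1}|k_i|=\int_0^\delta(1-e^{-r})\,dr\le\delta^2/2.$$

So $d_0(0)\ge0$ and $d_i^-(0)\le2k_0|k_i|$ for $i\ge1$. By (5) with $\lambda'=0$, the left side of (3) is at most $\delta^2e^{-\delta}\Pi_j(\lambda)$. Applying $(1+\delta)e^{-\delta}\le1$ twice gives $\delta e^{-\delta}+(1+\delta)e^{-2\delta}\le1$. This says that $\delta e^{-\delta}\le\sigma(\delta)/2$, as required.

*Step 2: an integral representation.* Assume from now on that $\lambda>0$. Let $\tau$ be the unique real number with $\int_0^\delta e^{-\tau r}dr=1$, and put $\theta=1-\tau=e^{-\tau\delta}$. Define

$$\omega(r)=\int_0^{\delta-r}e^{-\tau s}\,ds\ge0,\qquad 0\le r\le\delta.$$

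Then $\omega(0)=1$, $\omega(\delta)=0$ and $\omega'=\tau\omega-1$. Integration by parts gives

$$\mathcal Kf(u)=-\int_0^\delta\omega(r)(f'+\tau f)(u+r)\,dr.$$

Applying this twice, we obtain

$$d_m(\lambda)=\int_0^\delta\!\!\int_0^\delta\omega(r)\omega(s)\,g_m(\lambda+r+s)\,dr\,ds,\tag{6}$$

where $g_m=\pi_{m-2}-2\theta\pi_{m-1}+\theta^2\pi_m$. We have $g_0\ge0$, and for $m\ge1$,

$$g_m(u)=-\frac{\pi_{m-1}(u)}{u}\Big(1-\frac{(m-\theta u)^2}{m}\Big).\tag{7}$$

*Step 3: the denominator $5\lambda$ when $\delta\le1$.* For $u\ge\lambda$, (7) gives

$$\sum_{m\le j+1}g_m^-(u)\le\Pi_j(u)/u\le\Pi_j(\lambda)/\lambda.$$

Here $\tau\le0$, so $e^{-\tau s}$ is a nondecreasing probability density on $[0,\delta]$. Therefore

$$\int_0^\delta\omega(r)\,dr=\int_0^\delta(\delta-s)e^{-\tau s}\,ds\le\delta/2.$$

By (6), the left side of (3) is at most $\delta^2\Pi_j(\lambda)/(4\lambda)$. The function $\sigma$ is concave, with $\sigma(0)=0$ and $\sigma(1)=2-4e^{-2}>5/4$. Hence $\delta^2/4\le\delta\sigma(\delta)/5$.

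*Step 4: the denominator $5\lambda$ when $\delta>1$.* Now $0<\tau<1$. Jensen's inequality gives $1\ge\delta e^{-\tau\delta/2}$, so $\theta\le\delta^{-2}$.

Given $u=\lambda+r+s$, put $v=u-\min(r+s,1/\theta)$, so that $v\ge\lambda$. Lemma 1 with $z=\theta u$ and $z_0=\theta v$ turns (7) into

$$g_m^-(u)\le e^{-\tau(u-v)}\,\pi_{m-1}(v)/v.$$

The left side of (3) is therefore at most $J\,\Pi_j(\lambda)/\lambda$, where

$$J=\int_0^\delta\!\!\int_0^\delta\omega(r)\omega(s)\,e^{-\tau\min(r+s,\,1/\theta)}\,dr\,ds.$$

Let $Q=\int_0^\delta\omega(r)e^{-\tau r}dr$. If $\delta\ge2$, then $1/\theta\ge2\delta$ and $J=Q^2$. If $1<\delta<2$, we use $1/\theta\ge\delta$ to get, for $\xi\ge0$,

$$e^{-\tau\min(\xi,1/\theta)}-e^{-\tau\xi}\le e^{-\tau/\theta}(\xi-1/\theta)^+\le\theta(\xi-\delta)^+\le\delta^{-2}(\xi-\delta)^+.$$

Since $\omega(r)\le\delta-r$, this gives

$$J-Q^2\le\delta^{-2}\int_0^\delta\!\!\int_0^\delta(\delta-r)(\delta-s)(r+s-\delta)^+\,dr\,ds=\frac{\delta^3}{120}\le\frac{\delta}{30}.$$

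In both cases $J\le Q^2+\delta/30$.

To bound $Q$, note that $\omega(r)=(1-\theta e^{\tau r})/\tau$. Hence

$$\delta=\frac{-\log(1-\tau)}{\tau}=\sum_{i\ge0}\frac{\tau^i}{i+1},\qquad Q=\frac{1-\theta\delta}{\tau}=\sum_{i\ge0}\frac{\tau^i}{(i+1)(i+2)}.$$

Because $(l+1)(i-l+1)\ge i+1$ for $0\le l\le i$, the coefficient of $\tau^i$ in $Q^2$ is at most

$$\frac1{i+1}\sum_{l=0}^i\frac1{(l+2)(i-l+2)}=\frac1{i+1}\cdot\frac2{i+4}\sum_{l=2}^{i+2}\frac1l\le\frac{11}{30(i+1)}.$$

The last inequality holds because $2\sum_{l=2}^{i+2}1/l-\frac{11}{30}(i+4)$ increases up to $i=3$, vanishes there, and then decreases. The constant term of $Q^2$ is $1/4$, so $Q^2\le\frac14+\frac{11}{30}(\delta-1)$. It follows that

$$5J\le2\delta-\tfrac7{12}\le2\delta-4e^{-2}\le\delta\sigma(\delta),$$

where the last step uses that $\delta(1+\delta)e^{-2\delta}$ decreases for $\delta\ge1$. This proves (3).

*Step 5: proof of (4).* We use the standard bound $\pi_i(u)\le(2eu)^{-1/2}$. To verify it, note that

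$$\max_u\sqrt u\,\pi_i(u)=(i+\tfrac12)^{i+1/2}e^{-i-1/2}/i!.$$

This equals $(2e)^{-1/2}$ at $i=0$. The ratio of its values at $i$ and $i-1$ is $i^{-1}\exp\int_{i-1/2}^{i+1/2}\log z\,dz\le1$.

Now apply (5) with $\lambda'=2\lambda/3$, and apply (3) at $\lambda'$:

$$d_m^-(\lambda)\le\sqrt{\frac3{2e\lambda}}\cdot\frac{3\,\delta\sigma(\delta)}{10\lambda}\le\frac{\delta\sigma(\delta)}{4\lambda^{3/2}}.\qquad\square$$

#### 3.2.2 Properties of the Price-Optimized Profit

In this subsection we drop the index $t$ and suppose that $U$ is concave. Let $w_k\ge0$ be its kink at $k\ge1$, and put

$$w_0(\lambda)=p(\lambda)+b-\Delta U(1),\qquad \rho=\bar p+b-\Delta U(1).$$

By (1) and Assumption 2, $0\le w_0(\lambda)\le\rho$ and $\rho>0$. Since $U(y)=U(0)+y\Delta U(1)-\sum_{k\ge1}w_k(y-k)^+$, we have

$$F(\lambda,n)=U(0)+n\Delta U(1)-b\lambda+w_0(\lambda)S_n(\lambda)+\sum_{k\ge1}w_k\{S_{n-k}(\lambda)-(n-k)\}.\tag{8}$$

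The terms with $k\ge n$ vanish. Let $\Omega$ be an upper bound for $\rho$ and all the $w_k$, and let $H\ge0$ satisfy $\Delta U\ge-H$.

**Lemma 2.** *For $n\ge1$, $F(\cdot,n)$ has a unique maximizer $\lambda_n^*$. With $\lambda_0^*=\underline\lambda$, which maximizes $F(\cdot,0)$, the sequence $\lambda_n^*$ is nondecreasing.*

The next result compares the scale effect with the cost of lowering the price.

**Proposition 2.** *Let $j\ge0$ and $\lambda=\lambda_j^*$. Then $W$ is concave at $j+1$ under any one of the following conditions:*

*(a) $\Omega\,\Pi_j(\lambda)\le|p'(\lambda)|\max\{2,5\lambda\}$;*

*(b) $\bar p+b+H\le4|p'(\lambda)|\lambda^{3/2}$;*

*(c) $\lambda=\bar\lambda$, or $j=b=0$.*

The first-order condition for the price often supplies (a).

**Lemma 3.** *If $j\ge1$ and $\lambda=\lambda_j^*<\bar\lambda$, then*

$$\rho\,\Pi_j(\lambda)\le\tfrac52|p'(\lambda)|\lambda+b(1+\lambda/j).$$

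Finally, the bounds on the continuation value pass to the preceding period.

**Lemma 4.** *Let $n^*$ maximize $W(n)-cn$, and suppose that $W$ is concave at every $n>n^*$. Then a BSLP rule with level $n^*$ is optimal in this period. The function $V$ is concave, its kinks are at most $\Omega$, and $\Delta V\ge-H$. Also, $\Delta V(x)=c$ for $1\le x\le n^*$, and $\Delta V(x)=\Delta W(x)$ for $x>n^*$.*

### 3.3 Theoretical Analysis for the Multi-period Problem

Our conditions use three quantities computed from the data. The first is the value $v_t$ of a single unit of inventory. Set $v_{T+1}=c_{T+1}$ and

$$v_t=\min\Big\{c_t,\ \max_\lambda\big[(p_t(\lambda)+b_t)(1-e^{-\lambda})-b_t(\lambda-\underline\lambda_t)+(\gamma v_{t+1}-h_t)e^{-\lambda}\big]\Big\}.\tag{9}$$

Then $\rho_t=\bar p_t+b_t+h_t-\gamma v_{t+1}$ is the largest gain from selling the last unit instead of keeping it. The other two quantities are

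$$\Omega_t=\max_{t\le s\le T}\gamma^{s-t}\rho_s,\qquad H_t=\sum_{s=t}^T\gamma^{s-t}h_s.$$

**Theorem 1.** *Suppose that each period $t$ satisfies at least one of the following conditions:*

*(i) $\Omega_t\le\kappa_t\max\{2,5\underline\lambda_t\}$;*

*(ii) $\bar p_t+b_t+H_t\le4\kappa_t\underline\lambda_t^{3/2}$;*

*(iii) $b_t=0$ and $\Omega_t\le2\rho_t$.*

*Then every $W_t$ and $V_t$ is concave on $\mathbb Z_+$, and a BSLP policy is optimal.*

**Example 1.** The instance in Appendix C of Zheng et al. has $\lambda(p)=400e^{-4}(1-0.01p)$ on $[0,80]$, with $h=4$, $b=10$, $c=5$ and no salvage value. They use it to display the failure of joint concavity.

Repeat this period $T$ times. Taking $\lambda=\underline\lambda=80e^{-4}$ in (9) shows that $v_t=5$ for all $t\le T$. Hence $\Omega_t\le94$, while $5\kappa\underline\lambda=100$. A BSLP policy is therefore optimal for every horizon and every discount factor.

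**Remark 1.** The logistic demand of Zheng et al. is proportional to $e^{lp+a}/(1+e^{lp+a})$, with $l<0$ and $lp+a>0$. For this demand, $\kappa\underline\lambda=(1+e^{l\bar p+a})/|l|>2/|l|$. Condition (i) then holds whenever $\Omega_t\le10/|l|$, whatever the market size.

The next two theorems allow the highest price to shut off demand entirely.

**Theorem 2.** *Suppose that the data are stationary and $c_{T+1}=c$.*

*(a) If $b=0$, a BSLP policy is optimal.*

*(b) Let $b>0$, and let $(\lambda^\circ,n^\circ)$ maximize the single-period profit $F_T(\lambda,n)-cn$. Suppose that $n^\circ\ge1$ and*

$$b\,(1+\lambda^\circ/n^\circ)\le\tfrac52\,\lambda^\circ|p'(\lambda^\circ)|.$$

*Then a BSLP policy with level $n^\circ$ and list price $p(\lambda^\circ)$ is optimal from every initial inventory.*

For a sense of scale, an interior optimum with deterministic demand has $n=\lambda$ and $\lambda|p'(\lambda)|=p-c$. At such a point, the inequality in (b) allows a penalty of up to $5/4$ of the unit margin, in addition to the lost revenue.

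**Theorem 3.** *Fix the horizon, price ranges and costs, with $\bar p_t>c_t$ for every $t$. Let $\lambda_t(p)=N\ell_t(p)$, where each $\ell_t$ satisfies Assumption 1. There is an $N_0$ such that, for all $N\ge N_0$, a BSLP policy is exactly optimal from every initial inventory.*

## 4. Failure of the Base-Stock List-Price Policy

We now show that Assumptions 1 and 2 alone are not enough. The function $W_1$ does not depend on $c_1$, so a failure of concavity can be exposed by choosing $c_1$.

**Lemma 5.** *Suppose that for some $n_1<n_2<n_3$,*

$$\frac{W_1(n_3)-W_1(n_2)}{n_3-n_2}>\max\Big\{\frac{W_1(n_2)-W_1(n_1)}{n_2-n_1},\ \gamma c_2-h_1,\ 0\Big\}.$$

*Then there are a cost $c_1$ satisfying Assumption 2 and an inventory $x\ge1$ such that, in period 1, ordering is strictly optimal at $x$ and not ordering is strictly optimal at $x-1$.*

**Theorem 4.** *Each of the following classes contains an instance with linear demand, satisfying Assumptions 1 and 2, in which no base-stock policy is optimal:*

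*(a) $T=1$ and $\Omega_1\le(2+\varepsilon)\kappa_1$, for any given $\varepsilon>0$;*

*(b) $T=1$ and $\bar p_1+b_1+H_1\le21\kappa_1\underline\lambda_1^{3/2}$, for any given sufficiently large $\underline\lambda_1$;*

*(c) $T=2$, with no holding costs and no shortage penalties.*

*Each instance can be preceded by one more period in which nothing is ordered and the optimal price strictly increases between two consecutive inventory levels.*

Part (a) shows that the constant 2 in condition (i) of Theorem 1 is best possible. Part (b) shows that the exponent $3/2$ in condition (ii) is best possible, and that the best constant there lies between 4 and 21. Part (c) shows that the restriction on $\Omega_t/\rho_t$ in condition (iii) cannot be dropped.

## 5. Conclusion

Poisson demand destroys joint concavity, but BSLP policies remain optimal in a broad and explicit range. In particular, this holds for every concave demand curve in stationary systems with no shortage penalty and salvage at cost, and in sufficiently large markets. The policy can fail when mismatch costs are large relative to the slope of inverse demand, or when the price scale changes sharply between periods.

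Our conditions are sufficient, and we claim sharpness only as stated after Theorem 4. The analysis does not cover fixed ordering costs, positive lead times or reacting competitors, which appear in the experiments of Zheng et al. It also leaves open whether the bound on $b$ in Theorem 2(b) can be replaced by positivity of the single-period optimal profit.

## Appendix A. Proof of Theoretical Results

### Proof of Lemma 1

Put $y=m-z$ and $\phi(\xi)=\xi^{m-2}e^{-\xi}$. We may assume that $y^2<m$. If $z_0\ge m-2$, then $\phi$ is nonincreasing on $[z_0,z]$, and the claim follows. Otherwise $m\ge3$, $1<y<\sqrt m$ and $z>m-\sqrt m>1$.

If $m\ge4$, then $z-1>m-\sqrt m-1\ge m/4$. Therefore

$$\log\frac{\phi(z)}{\phi(z_0)}=\int_{z_0}^z\frac{m-2-\xi}{\xi}\,d\xi\le\frac{y-1}{z-1}\le\frac{4(y-1)}m\le\frac{y^2}m.$$

The claim follows from $e^{y^2/m}(1-y^2/m)\le1$.

If $m=3$, then $0<z-1\le z_0<1$, and $\phi$ increases on $(0,1]$. Hence

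$$\frac{\phi(z)}{\phi(z_0)}\le\frac{\phi(z)}{\phi(z-1)}\le\frac2{e(z-1)},\qquad 1-\frac{y^2}3\le\frac{4-2y}3=\frac{2(z-1)}3.$$

The product of these bounds is $4/(3e)<1$. $\square$

### Proof of Lemma 2

For $n\ge1$, (2) and (8) give

$$\partial_\lambda F(\lambda,n)=p'(\lambda)S_n+w_0(\lambda)\Pi_{n-1}+\sum_{k\ge1}w_k\Pi_{n-k-1}-b.\tag{10}$$

The first term is strictly decreasing in $\lambda$, and the others are nonincreasing. So the maximizer is unique.

For $u>0$ and $m\ge0$, the ratio

$$\frac{\Pi_m(u)}{\pi_m(u)}=\sum_{i=0}^m\frac{m!}{(m-i)!}\,u^{-i}$$

increases with $m$. This has two consequences. First, $\Pi_{m-1}/\Pi_m$ increases with $m$, so $\Pi_{n-k-1}/\Pi_{n-1}$ is nondecreasing in $n$. Second,

$$\frac{S_n(\lambda)}{\Pi_{n-1}(\lambda)}=\int_0^\lambda\exp\Big(\int_u^\lambda\frac{\pi_{n-1}(z)}{\Pi_{n-1}(z)}\,dz\Big)du$$

is nonincreasing in $n$. The term $-b/\Pi_{n-1}$ is nondecreasing in $n$. Thus (10), divided by $\Pi_{n-1}(\lambda)$, is nondecreasing in $n$.

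If $\lambda_{n+1}^*<\lambda_n^*$, any $\lambda$ strictly between them would satisfy $\partial_\lambda F(\lambda,n)>0>\partial_\lambda F(\lambda,n+1)$, which is impossible. Finally, $F(\lambda,0)=U(0)-b\lambda$ is maximized at $\underline\lambda$. $\square$

### Proof of Proposition 2

Put $n=j+1$. By Lemma 2, $\lambda_{n+1}^*=\lambda+2\delta$ for some $\delta\ge0$. The midpoint $\mu=\lambda+\delta$ is feasible, so the kink of $W$ at $n$ is at least

$$2F(\mu,n)-F(\lambda,n-1)-F(\lambda+2\delta,n+1).$$

Concavity of $p$ gives

$$w_0(\lambda)\le w_0(\mu)+|p'(\mu)|\delta,\qquad w_0(\lambda+2\delta)\le w_0(\mu)-|p'(\mu)|\delta.$$

Substitute these bounds in (8), and write $w_0$ for $w_0(\mu)$. The affine terms cancel, and the kink is at least

$$|p'(\mu)|\,\delta\,\{S_{n+1}(\lambda+2\delta)-S_{n-1}(\lambda)\}+\sum_{k=0}^nw_kd_{n-k}(\lambda).$$

For independent $D\sim\mathrm{Pois}(\lambda)$ and $D'\sim\mathrm{Pois}(2\delta)$,

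$$\min(D+D',n+1)\ge\min(D,n-1)+\min(D',2).$$

The expression in braces is therefore at least $\sigma(\delta)$. Since $|p'(\mu)|\ge|p'(\lambda)|$, the kink is at least

$$|p'(\lambda)|\,\delta\sigma(\delta)-\sum_{k=0}^nw_kd_{n-k}^-(\lambda).\tag{11}$$

Under (a), expression (11) is nonnegative by (3) and $w_k\le\Omega$. Under (b), it is nonnegative by (4) and

$$\sum_{k=0}^nw_k=p(\mu)+b-\Delta U(n+1)\le\bar p+b+H.$$

Under (c), a single demand rate is optimal at both $n-1$ and $n+1$. This follows from Lemma 2 if $\lambda=\bar\lambda$, and from the constancy of $F(\cdot,0)$ if $j=b=0$. The same calculation at that rate has $\delta=0$ and $d_m=\pi_m\ge0$, so the kink is nonnegative. $\square$

### Proof of Lemma 3

All functions below are evaluated at $\lambda$. Since $\lambda<\bar\lambda$, expression (10) with $n=j$ is nonpositive. Hence $w_0\Pi_{j-1}\le|p'|S_j+b$. Concavity of $p$ gives $\rho\le w_0+|p'|\lambda$. Together these yield

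$$\rho\,\Pi_j\le|p'|\Big(\frac{S_j\Pi_j}{\Pi_{j-1}}+\lambda\Pi_j\Big)+b\,\frac{\Pi_j}{\Pi_{j-1}}.$$

The identity $m\pi_m=\lambda\pi_{m-1}$ implies

$$\frac{\Pi_j}{\Pi_{j-1}}\le1+\frac\lambda j,\qquad S_j=\lambda\Pi_{j-1}+j(1-\Pi_j),\qquad j(1-\Pi_j)\le\lambda(1-\Pi_{j-1}).$$

Consequently,

$$\frac{S_j\Pi_j}{\Pi_{j-1}}\le\lambda\Pi_j+(j+\lambda)(1-\Pi_j)\le\lambda(2-\Pi_{j-1}).$$

The coefficient of $|p'|$ is thus at most $\lambda(2+\pi_j)$. Finally, Stirling's inequality gives $\pi_j(\lambda)\le\pi_j(j)\le(2\pi j)^{-1/2}<1/2$. $\square$

### Proof of Lemma 4

Use the rate $\lambda_n^*$ at all three levels $n-1$, $n$ and $n+1$. By (8), the kink of $W$ at $n$ is at most

$$\sum_{k=0}^nw_k\pi_{n-k}(\lambda_n^*)\le\Omega.$$

At a fixed rate, one more unit changes the realized profit either by $p+b\ge0$ or by an increment of $U$. Hence $\Delta W\ge-H$.

Optimality of $n^*$ gives $\Delta W(n^*+1)\le c$. Concavity above $n^*$ then makes $W(n)-cn$ nonincreasing for $n\ge n^*$. So raising inventory to $\max(x,n^*)$ is optimal, and Lemma 2 supplies the price rule. The formulas for $\Delta V$, the concavity of $V$ and the bound $\Delta V\ge-H$ follow.

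The kinks of $V$ vanish below $n^*$ and equal those of $W$ above it. If $n^*\ge1$, the kink at $n^*$ is

$$c-\Delta W(n^*+1)\le\Delta W(n^*)-\Delta W(n^*+1)\le\Omega.\qquad\square$$

### Proof of Theorem 1

Set $\Omega_{T+1}=H_{T+1}=0$. We prove by backward induction that $V_t$ is concave, that its kinks are at most $\Omega_t$, that $\Delta V_t\ge-H_t$, and that $\Delta V_t(1)=v_t$. These statements hold at $T+1$.

Suppose they hold at $t+1$. Then $U_t$ is concave, and Section 3.2.2 applies with

$$\rho=\rho_t,\qquad \Omega=\max(\rho_t,\gamma\Omega_{t+1})=\Omega_t,\qquad H=h_t+\gamma H_{t+1}=H_t.$$

Fix $j\ge0$ and let $\lambda=\lambda_j^*$. Condition (i) implies Proposition 2(a), and condition (ii) implies Proposition 2(b). Under condition (iii), either Proposition 2(c) applies, or Lemma 3 gives

$$\Omega_t\Pi_j(\lambda)\le2\rho_t\Pi_j(\lambda)\le5|p_t'(\lambda)|\lambda,$$

which implies Proposition 2(a).

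Thus $W_t$ is concave everywhere. Lemma 4 gives the BSLP rule and the first three statements. It also gives $\Delta V_t(1)=\min\{c_t,\Delta W_t(1)\}$, which is the right side of (9). $\square$

### Proof of Theorem 2

(a) Equation (9) has the form $v_t=\Psi(v_{t+1})$, where $\Psi$ is nondecreasing and $\Psi\le c=v_{T+1}$. By induction, $v_t\le v_{t+1}$. So $\rho_t$ is nonincreasing in $t$, and $\Omega_t=\rho_t$. Condition (iii) of Theorem 1 holds.

(b) Put $\rho=\bar p+b+h-\gamma c$. We show by backward induction that $V_t$ is concave, that its kinks are at most $\rho$, and that $\Delta V_t(x)=c$ for $1\le x\le n^\circ$. These statements hold at $T+1$. Suppose they hold at $t+1$.

We locate the base-stock level by the myopic comparison of Veinott (1965). The induction hypothesis gives

$$F_t(\lambda,n)-U_t(0)\le F_T(\lambda,n),$$

with equality for $n\le n^\circ$. Hence $n^\circ$ maximizes $W_t(n)-cn$, and $\lambda^*_{n^\circ}=\lambda^\circ$. The assumed inequality and $b>0$ imply $\lambda^\circ>0$.

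Let $j\ge n^\circ$ and $\lambda=\lambda_j^*$. By Lemma 2, $\lambda\ge\lambda^\circ$, so

$$b\Big(\frac1\lambda+\frac1j\Big)\le b\Big(\frac1{\lambda^\circ}+\frac1{n^\circ}\Big)\le\frac52|p'(\lambda^\circ)|\le\frac52|p'(\lambda)|.$$

Either $\lambda=\bar\lambda$, or Lemma 3 gives $\rho\,\Pi_j(\lambda)\le5|p'(\lambda)|\lambda$. Proposition 2 with $\Omega=\rho$ shows that $W_t$ is concave at $j+1$. Lemma 4 completes the induction. $\square$

### Proof of Theorem 3

We show by backward induction that $V_t$ is concave and $\Delta V_t\ge-H_t$ for all large $N$. Assume this at $t+1$, so that $-H_t\le\Delta U_t<c_t$. The upper bound on $\Delta U_t$ gives, for all $\lambda$ and $n$,

$$F_t(\lambda,n)-c_tn-U_t(0)\le(p_t(\lambda)-c_t)S_n(\lambda)\le(\bar p_t-c_t)\lambda.\tag{12}$$

Fix a feasible price $\tilde p\in(c_t,\bar p_t)$, and put $\tilde\lambda=N\ell_t(\tilde p)>0$ and $\tilde n=\lceil\tilde\lambda\rceil$. At $(\tilde\lambda,\tilde n)$, the left side of (12) is at least

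$$(\tilde p-c_t)\tilde\lambda-(\tilde p+b_t+H_t)\,\mathbb E|D_{\tilde\lambda}-\tilde n|.$$

Here $\mathbb E|D_{\tilde\lambda}-\tilde n|\le\tilde\lambda^{1/2}+1$. Let $n^*$ maximize $W_t(n)-c_tn$. Comparing the two bounds shows that $\lambda^*_{n^*}\ge\epsilon N$ for all large $N$, with $\epsilon>0$ independent of $N$.

By Lemma 2, for every $j\ge n^*$,

$$4|p_t'(\lambda_j^*)|(\lambda_j^*)^{3/2}\ge\frac{4\epsilon^{3/2}\sqrt N}{|\ell_t'(\bar p_t)|}.$$

For large $N$ this exceeds $\bar p_t+b_t+H_t$. Proposition 2(b) and Lemma 4 complete the induction step. There are finitely many periods, so one $N_0$ suffices. $\square$

### Proof of Lemma 5

Let $s_0$ be the left side of the assumed inequality, and define

$$\chi(x)=\sup_{n>x}\frac{W_1(n)-W_1(x)}{n-x}.$$

This is finite by (1). Ordering at $x$ is strictly optimal if $c_1<\chi(x)$, and not ordering is strictly optimal if $c_1>\chi(x)$.

Let $x$ be the largest integer in $(n_1,n_2]$ with $\Delta W_1(x)<s_0$. The slope from $x$ to $n_3$ is at least $s_0$, so $\chi(x)\ge s_0>\Delta W_1(x)$.

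Every slope starting at $x-1$ is either $\Delta W_1(x)$ or a proper weighted average of $\Delta W_1(x)$ and a slope starting at $x$. Each is therefore less than $\chi(x)$. By (1), their upper limit as $n\to\infty$ is at most $\gamma c_2-h_1<\chi(x)$. Thus $\chi(x-1)<\chi(x)$. Choose $c_1$ strictly between $\max\{\chi(x-1),\gamma c_2-h_1,0\}$ and $\chi(x)$. $\square$

### Proof of Theorem 4

Take $\gamma=1$ and zero salvage value. In each case we verify the hypothesis of Lemma 5.

(a) Let $p(\lambda)=a-\lambda$ on $[0,a]$, with $h=0$ and $b=2+\varepsilon/2$. Then $\kappa_1=1$ and $\Omega_1=a+b$. We have

$$F_1(\lambda,n)=(a-\lambda)\lambda-(a-\lambda+b)(\lambda-S_n(\lambda)).$$

As $a\to0$, uniformly in $\lambda\in[0,a]$,

$$\lambda-S_1(\lambda)=\lambda^2/2+O(a^3),\qquad \lambda-S_2(\lambda)=O(a^3).$$

Therefore

$$W_1(0)=0,\qquad W_1(1)=\frac{a^2}{4+2b}+O(a^3),\qquad W_1(2)=\frac{a^2}4+O(a^3).$$

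Since $b>2$, we get $\Delta W_1(2)>\Delta W_1(1)>0$ for small $a$. Also $\Omega_1\le2+\varepsilon$ for small $a$.

(b) Let $p(\lambda)=10\Lambda-\lambda$ on $[\Lambda,2\Lambda]$, and let $b=h=\beta\Lambda^{3/2}$ with $\beta=41/4$. Then $\kappa_1=1$, and $\bar p+b+h\le21\Lambda^{3/2}$ for large $\Lambda$. We have

$$F_1(\lambda,n)=(10\Lambda-\lambda)S_n(\lambda)-\beta\Lambda^{3/2}\,\mathbb E|D_\lambda-n|.$$

Fix $s\in(1,2)$ and put $n=\lfloor s\Lambda\rfloor$. Revenue is $O(\Lambda^2)$, the value $F_1(n,n)$ is $O(\Lambda^2)$ in absolute value, and $\mathbb E|D_\lambda-n|\ge|\lambda-n|$. Hence $\lambda_n^*-n=O(\sqrt\Lambda)$.

For $\lambda=n+z\sqrt n$, the central limit theorem and bounded second moments give

$$\mathbb E|D_\lambda-n|/\sqrt n\to\mathbb E|Z+z|$$

uniformly for bounded $z$, where $Z$ is standard normal. The limit is smallest at $z=0$, where it equals $\sqrt{2/\pi}$. In the same range, $S_n(\lambda)=n-O(\sqrt\Lambda)$. Thus

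$$W_1(\lfloor s\Lambda\rfloor)/\Lambda^2\to f(s)=s(10-s)-\beta\sqrt{2s/\pi}.$$

Since $8<\beta\sqrt{2/\pi}<9$, both $f'(1)$ and $f''(1)$ are positive. Three fixed values of $s$ slightly above 1 give the required $n_1<n_2<n_3$ for all large $\Lambda$.

(c) Let $K$ be large and put $L=\log K$. In period 2, take $p_2(\lambda)=10K(1-\lambda)$ on $[0,1]$ and $c_2=K$. The function $W_2$ is nondecreasing, and it is concave by Theorem 1(iii) applied to this period alone. Moreover,

$$W_2(0)=0,\qquad W_2(1)\ge5K(1-e^{-1/2})>1.9K,\qquad W_2\le2.5K.$$

So $\Delta V_2(1)=K$, and $0\le\Delta V_2(y)\le0.6K$ for $y\ge2$. The kinks of $U_1=V_2$ therefore satisfy $0.4K\le w_1\le K$ and $0\le w_2\le K$.

In period 1, take $p_1(\lambda)=a-\lambda$ on $[0,3L]$, with $a=K+3L$. The lowest price equals $c_2$, as Assumption 2 permits. Put $I_m(\lambda)=\mathbb E(m-D_\lambda)^+$. By (8), $W_1(n)=V_2(0)+an-M(n)$, where

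$$M(n)=\min_\lambda\Big\{\lambda S_n(\lambda)+3L\,I_n(\lambda)+\sum_{k\ge1}w_kI_{n-k}(\lambda)\Big\}.$$

We estimate three values as $K\to\infty$.

- Taking $\lambda=\log L$ gives $M(1)=o(L)$.
- For $n=2$, the objective is at least $w_1e^{-\lambda}\ge0.4K^{0.1}$ when $\lambda\le0.9L$. It is at least $0.9L\,S_2(0.9L)$ otherwise. So $M(2)\ge1.8L-o(L)$.
- Taking $\lambda=1.1L$ gives $M(3)\le3.3L+o(1)$, because $I_m(\lambda)$ is $e^{-\lambda}$ times a polynomial in $\lambda$.

It follows that

$$\Delta W_1(2)\le K+1.2L+o(L),\qquad \Delta W_1(3)\ge K+1.5L-o(L).$$

Lemma 5 applies with $(n_1,n_2,n_3)=(1,2,3)$.

*Increasing prices.* In each instance, take $c_1$ and $x$ from Lemma 5. Its conclusion implies

$$\Delta V_1(x)<c_1=\Delta V_1(x+1).$$

Add a period 0 with $b_0=h_0=0$, demand $\eta(A-p)$ on $[c_1,A]$, and $c_0>A$, where $A$ is large. Since $\Delta W_0\le A<c_0$, nothing is ordered. For $n\in\{x,x+1\}$, the expected profit at price $p$ is

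$$V_1(n)+\eta(A-p)\big(p-\Delta V_1(n)\big)+O(\eta^2),$$

uniformly in $p$. As $\eta\to0$, every optimal price at inventory $n$ tends to $(A+\Delta V_1(n))/2$, which is interior for large $A$. For small $\eta$, the optimal price is therefore strictly higher at $x+1$ than at $x$. $\square$
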